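\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\fC}{\Delta_\cap}
\newcommand{\sm}{\smallsetminus}
\DeclareMathOperator{\CF}{CF}

\title[Max-intersection-complete codes]{A Direct Proof of the Algebraic Criterion for Max-Intersection-Complete Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, elementary proof of the algebraic characterization of max-intersection-complete neural codes due to Ruys de Perez, Matusevich, and Shiu. The proof also shows that the canonical form in their theorem can be replaced by any set of pseudomonomials whose zero set is the code.
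\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{neural code} is a family $C$ of subsets of $[n]=\{1,\dots,n\}$, called \emph{codewords}. It is \emph{max-intersection-complete} if every intersection of one or more inclusion-maximal codewords is again a codeword. Such codes are convex~\cite{CGIK}, and Curto et al.~\cite{signatures} posed the problem of recognizing them algebraically.

Ruys de Perez, Matusevich, and Shiu solved this problem with the following theorem. It involves the canonical form $\CF(J_C)$ of the neural ideal (Definition~\ref{def:neural}) and the Stanley--Reisner ideal $I(\Delta(C))$ (Definition~\ref{def:SR}).

\begin{theorem}[{\cite[Theorem 1.1]{RMS}}]\label{thm:intro}
For a nonempty code $C\subseteq 2^{[n]}$ to be max-intersection-complete, it is necessary and sufficient that each non-monomial $\phi\in\CF(J_C)$ admit an index $i\in[n]$ with these two properties:
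\begin{itemize}
\item[(i)] if $P$ is an associated prime of $I(\Delta(C))$ and $x_i\in P$, then $\phi\in P$;
\item[(ii)] $1-x_i$ divides $\phi$.
\end{itemize}
\end{theorem}

The purpose of this note is to prove Theorem~\ref{thm:intro} directly. The idea is that if $\phi$ admits no such index, then each of its factors $1-x_i$ supplies a prime violating (i), and hence a maximal codeword. At the intersection of these maximal codewords $\phi$ takes the value $1$, so that intersection is not a codeword. The converse reverses these steps.

The only earlier proof we know is the original one. It polarizes the primary decomposition of the neural ideal of the complement code to build a simplicial complex on $2n$ vertices, the \emph{factor complex}. Five lemmas and two correspondence theorems \cite[Lemmas 4.1--4.5, Theorems 3.3 and 3.4]{RMS} then carry the question into that complex and back. Our proof needs none of these constructions or results. Its ingredients are the zero set of $\CF(J_C)$ and the list of associated primes of a Stanley--Reisner ideal, and we verify each in a few lines. In particular, the argument applies to every set of pseudomonomials with zero set $C$ (Theorem~\ref{thm:main}), so the criterion can be used without computing a canonical form.

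The argument has several antecedents. Choosing one counterexample for each alternative in a disjunction, and then intersecting the counterexamples, is a classical device in Horn logic. It goes back to McKinsey~\cite{McKinsey}; see~\cite{KKS} for reasoning with intersections of propositional models. For codes closed under \emph{all} intersections, an algebraic criterion appears in~\cite[Theorem 1.9]{signatures}. Geraci, Kunin, and Seceleanu \cite[Section 3]{GKS} revisit that criterion by evaluating a pseudomonomial at an intersection of codewords, as we do here. Finally, the second half of our proof parallels the corresponding step in the proof of \cite[Theorem 3.7]{RMS}, where it is carried out inside the factor complex.

\subsection*{Outline}
Section~\ref{sec:background} fixes notation and checks the two ingredients, and Section~\ref{sec:main} proves Theorem~\ref{thm:intro}. Section~\ref{sec:factor}, which is not needed for that proof, deduces the factor-complex form of the criterion given in~\cite{RMS}.

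\section{Background}\label{sec:background}

Let $R=\bbF_2[x_1,\dots,x_n]$. We evaluate a polynomial at a set $c\subseteq[n]$ by putting $x_i=1$ for $i\in c$ and $x_i=0$ otherwise. The \emph{zero set} $V(G)$ of $G\subseteq R$ consists of the sets $c$ at which all members of $G$ vanish.

\medskip
\noindent\textbf{Convention.} The letter $C$ always denotes a nonempty subset of $2^{[n]}$.

\subsection{Neural ideals and the canonical form}
The material in this subsection is from~\cite{CIVY}. A \emph{pseudomonomial} is a product
\[
\phi_{\sigma,\tau}:=\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j),
\qquad \sigma,\tau\subseteq[n],\quad \sigma\cap\tau=\emptyset.
\]
It is divisible by $1-x_i$ exactly when $i\in\tau$, and it is a monomial exactly when $\tau=\emptyset$. Its values are given by
\begin{equation}\label{eq:value}
\phi_{\sigma,\tau}(c)=1 \iff \sigma\subseteq c \text{ and } \tau\cap c=\emptyset.
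\end{equation}
In particular, $\phi_c:=\phi_{c,[n]\sm c}$ is nonzero at $c$ and nowhere else.

\begin{definition}\label{def:neural}
The \emph{neural ideal} of $C$ is $J_C:=\langle\phi_c\mid c\subseteq[n],\ c\notin C\rangle$. Its \emph{canonical form} $\CF(J_C)$ consists of the pseudomonomials in $J_C$ that are divisible by no other pseudomonomial in $J_C$.
\end{definition}

\begin{lemma}\label{lem:zero}
We have $V(\CF(J_C))=V(J_C)=C$.
\end{lemma}

\begin{proof}
The generators of $J_C$ vanish on $C$, so $C\subseteq V(J_C)\subseteq V(\CF(J_C))$. If $c\notin C$, then $\phi_c$ lies in $J_C$ and so has a divisor in $\CF(J_C)$. Like $\phi_c$, this divisor is nonzero at $c$.
\end{proof}

\subsection{Stanley--Reisner ideals}
For $M\subseteq[n]$, let $P_M$ be the prime ideal $\langle x_i\mid i\notin M\rangle$.

\begin{definition}\label{def:SR}
The simplicial complex $\Delta(C)$ consists of all subsets of codewords of $C$. Its \emph{Stanley--Reisner ideal} is $I(\Delta(C)):=\langle\prod_{i\in\sigma}x_i\mid\sigma\notin\Delta(C)\rangle\subseteq R$.
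\end{definition}

The next lemma is standard; see \cite[Theorem 1.7]{MS}.

\begin{lemma}\label{lem:primes}
The associated primes of $I(\Delta(C))$ are the ideals $P_M$, where $M$ is a maximal codeword of $C$. Moreover, $\phi_{\sigma,\tau}\notin P_M$ if and only if $\sigma\subseteq M$.
\end{lemma}

\begin{proof}
The monomial ideals $I(\Delta(C))$ and $\bigcap_M P_M$ contain the same monomials, namely those whose support lies in no maximal codeword. So they are equal. As the primes $P_M$ are pairwise incomparable, they are the associated primes. The last claim holds because $P_M$ is prime, contains no $1-x_j$, and contains $x_i$ exactly when $i\notin M$.
\end{proof}

\begin{example}\label{ex:code}
We borrow the running example of~\cite{RMS}. The code $C=\{\emptyset,2,3,12,13\}$ has $\CF(J_C)=\{x_1(1-x_2)(1-x_3),\ x_2x_3\}$. Its maximal codewords $12$ and $13$ give the associated primes $P_{12}=\langle x_3\rangle$ and $P_{13}=\langle x_2\rangle$.
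\end{example}

\section{Main results}\label{sec:main}

By Lemma~\ref{lem:zero}, Theorem~\ref{thm:intro} is the case $G=\CF(J_C)$ of the following result.

\begin{theorem}[Max-intersection-complete codes]\label{thm:main}
Let $C$ be a nonempty code, and let $G$ be any set of pseudomonomials with $V(G)=C$. Then $C$ is max-intersection-complete if and only if each non-monomial $\phi\in G$ admits an index $i$ satisfying \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:intro}.
\end{theorem}

\begin{proof}
For $\phi=\phi_{\sigma,\tau}$, condition (ii) says that $i\in\tau$. So, by Lemma~\ref{lem:primes}, $\phi$ admits \emph{no} index satisfying (i) and (ii) exactly when
\begin{equation}\tag{$\star$}\label{eq:star}
\text{for each $i\in\tau$, some maximal codeword $M_i$ contains $\sigma$ and omits $i$.}
\end{equation}

Suppose that a non-monomial $\phi_{\sigma,\tau}\in G$ satisfies~\eqref{eq:star}. As $\tau\neq\emptyset$, the set $c=\bigcap_{i\in\tau}M_i$ is an intersection of one or more maximal codewords. It contains $\sigma$ and is disjoint from $\tau$, so $\phi_{\sigma,\tau}(c)=1$. Hence $c\notin C$, and $C$ is not max-intersection-complete.

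Conversely, suppose that a nonempty family $\mathcal M$ of maximal codewords has intersection $c\notin C$. Choose $\phi_{\sigma,\tau}\in G$ with $\phi_{\sigma,\tau}(c)=1$. By~\eqref{eq:value}, every member of $\mathcal M$ contains $\sigma$, and each $i\in\tau$ is omitted by some member of $\mathcal M$. Thus \eqref{eq:star} holds. Finally, $\phi_{\sigma,\tau}$ is not a monomial, for otherwise it would equal $1$ at the codewords in $\mathcal M$.
\end{proof}

\begin{example}[Example~\ref{ex:code}, continued]
The pseudomonomial $x_1(1-x_2)(1-x_3)$ satisfies~\eqref{eq:star} with $M_2=13$ and $M_3=12$. The proof produces the missing intersection $13\cap12=1$.
\end{example}

The proof also bounds the number of maximal codewords needed to exhibit a failure.

\begin{corollary}\label{cor:bound}
In the setting of Theorem~\ref{thm:main}, assume that $|\tau|\le t$ for all $\phi_{\sigma,\tau}\in G$. If $C$ is not max-intersection-complete, then some nonempty family of at most $t$ maximal codewords has its intersection outside $C$.
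\end{corollary}

\begin{proof}
Some non-monomial $\phi_{\sigma,\tau}\in G$ satisfies~\eqref{eq:star}. Take the family $\{M_i\mid i\in\tau\}$.
\end{proof}

\begin{remark}
To test~\eqref{eq:star}, run through the maximal codewords containing $\sigma$ and mark the elements of $\tau$ that each one omits. The condition holds exactly when all of $\tau$ gets marked. Given $G$ and the list of all $m$ maximal codewords, this decides max-intersection-completeness in $O(nm|G|)$ steps. The test is essentially \cite[Algorithm 1]{RMS}. Theorem~\ref{thm:main} shows that the canonical form, whose cost is discussed in \cite[Remark 6.1]{RMS}, need not be part of its input.
\end{remark}

\section{The factor complex}\label{sec:factor}

The expanded statement \cite[Theorem 3.7]{RMS} adds one more equivalent condition to Theorem~\ref{thm:intro}, phrased in terms of the factor complex. For completeness, we derive it from Theorem~\ref{thm:main}. As in~\cite{RMS}, we assume here that the complement $C':=2^{[n]}\sm C$ is also nonempty.

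The definition of the factor complex rests on the fact \cite[Theorem 5.4]{CIVY} that $J_{C'}$ has a unique irredundant decomposition into prime ideals of the form
\[
J_{C'}=\bigcap_{h=1}^g Q_h,\qquad
Q_h=\langle x_j\mid j\in\tau_h\rangle+\langle 1-x_i\mid i\in\sigma_h\rangle,\qquad
\sigma_h\cap\tau_h=\emptyset.
\]
Take new vertices $\overline1,\dots,\overline n$, and write $\overline B=\{\overline i\mid i\in B\}$ for $B\subseteq[n]$.

\begin{definition}[{\cite[Definition 3.1]{RMS}}]
In each $Q_h$, replace the generator $1-x_i$ by a new variable $y_i$, attached to the vertex $\overline i$. The intersection of the resulting primes is the Stanley--Reisner ideal of the \emph{factor complex} $\fC(C')$. Equivalently, $\fC(C')$ is the simplicial complex with facets
\[
F_h=([n]\sm\tau_h)\cup\overline{[n]\sm\sigma_h},\qquad h=1,\dots,g.
\]
A \emph{prime-set} is a set $\overline B$ for which $[n]\cup\overline B$ is not a face of $\fC(C')$.
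\end{definition}

\begin{proposition}[{\cite[Theorem 3.7]{RMS}}]
A code $C$ with $\emptyset\ne C\ne2^{[n]}$ is max-intersection-complete if and only if each facet $F\not\supseteq[n]$ of $\fC(C')$ admits an index $i\in[n]\sm F$ such that no inclusion-minimal prime-set containing $\overline i$ is a subset of $F$.
\end{proposition}

\begin{proof}
Let $G=\{\phi_{\sigma_h,\tau_h}\mid 1\le h\le g\}$. By~\eqref{eq:value}, $\phi_{\sigma_h,\tau_h}$ equals $1$ precisely on $V(Q_h)$. Since $\bigcup_h V(Q_h)=V(J_{C'})=C'$, we have $V(G)=C$.

Next we identify the prime-sets. For $w\subseteq[n]$, the prime ideal $L_w=\langle1-x_i\mid i\in w\rangle$ contains $\phi_c$ exactly when $w\not\subseteq c$. As $J_{C'}$ is generated by the $\phi_c$ with $c\in C$, it follows that
\begin{align*}
w\notin\Delta(C)
&\iff J_{C'}\subseteq L_w
\iff Q_h\subseteq L_w\text{ for some }h\\
&\iff \tau_h=\emptyset\text{ and }\sigma_h\subseteq w\text{ for some }h
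\iff [n]\cup\overline{[n]\sm w}\in\fC(C').
\end{align*}
The minimal prime-sets are therefore the sets $\overline{[n]\sm M}$, where $M$ is a maximal codeword of $C$.

Now $[n]\sm F_h=\tau_h$, so $F_h\not\supseteq[n]$ exactly when $\phi_{\sigma_h,\tau_h}$ is a non-monomial. Also, $\overline i\in\overline{[n]\sm M}\subseteq F_h$ says that $M$ contains $\sigma_h$ and omits $i$. Hence $F_h$ admits no index as in the statement exactly when $\phi_{\sigma_h,\tau_h}$ satisfies~\eqref{eq:star}. Theorem~\ref{thm:main}, applied to $G$, finishes the proof.
\end{proof}

\end{document}
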